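# Complexity Dichotomies for Maximum Diversification Portfolios via Rao's Quadratic Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversification return is Rao's quadratic entropy (RQE) of a Euclidean distance matrix, and this is why its maximization is a convex problem. Other choices of dissimilarity are not Euclidean, and Qi asked how they can be handled. We study this question for long-only portfolios and for every rule that assigns a dissimilarity to two assets from their volatilities and correlation. The rule is assumed continuous, computable in polynomial time, zero for identical assets, and positive when the correlation lies in $(-1,1)$. Maximizing RQE at a target return takes polynomial time if the rule always gives a matrix with at most one positive eigenvalue, and is NP-hard otherwise. Maximizing expected return plus RQE takes polynomial time if the rule is Euclidean, and is NP-hard otherwise. Both statements concern solutions of high accuracy. Maximizing RQE alone is NP-hard, even within an error of order $1/n$ for $n$ assets, whenever the rule is non-Euclidean on assets of equal volatility. This classifies the last problem for volatility-weighted functions of correlation and for functions of spread variance. For Qi's example, the first and third problems are polynomial and the second is NP-hard. Its maximum entropy portfolio is characterized by the first common point of a family of growing balls.

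**Key words.** Rao's quadratic entropy, diversification return, Euclidean distance matrix, Lorentzian matrix, long-only portfolio, complexity dichotomy

**MSC codes.** 90C20, 90C26, 90C60, 91G10

## 1. Introduction.

Rao's quadratic entropy (RQE) [22] measures the diversification of a portfolio by the average dissimilarity of its holdings. Carmichael, Koumou, and Moran [7] made it a general method of portfolio construction, in which the investor chooses the dissimilarity. One choice gives the diversification return of Booth and Fama [5], whose maximization was tested empirically in [15]. Qi [21] showed that RQE is concave exactly when the dissimilarities form a Euclidean distance matrix (EDM). He used this to describe the maximum diversification return portfolio by a smallest sphere, and the associated efficient frontier was derived in [9].

The concluding section of [21] points out that some dissimilarities in use are not Euclidean, and asks how to treat them. Behind this lies a general question: which measures of diversification can be optimized at all? Concavity is sufficient, but a nonconcave measure might have some other structure that an algorithm can exploit. We determine when this happens. We first formulate the problems and then describe the results.

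### 1.1. Dissimilarity rules and three portfolio problems.

Consider $n$ assets with volatilities $\sigma_i>0$, correlation matrix $C=(\rho_{ij})$, and covariance matrix $V=\mathrm{Diag}(\boldsymbol\sigma)\,C\,\mathrm{Diag}(\boldsymbol\sigma)$. A *rule* is a function $\Phi(\sigma,\sigma',\rho)$ on $(0,\infty)^2\times[-1,1]$ with the following properties.

- **(A1)** $\Phi$ is continuous and symmetric in $\sigma,\sigma'$.
- **(A2)** $\Phi(\sigma,\sigma,1)=0$, and $\Phi(\sigma,\sigma',\rho)>0$ for $|\rho|<1$.
- **(A3)** At rational arguments, $\Phi$ can be computed within $\epsilon$ in time polynomial in the size of the arguments and $\log(1/\epsilon)$.

The dissimilarity matrix and the RQE of a portfolio $\mathbf w$ are
$$
D=D_\Phi(V):=\big(\Phi(\sigma_i,\sigma_j,\rho_{ij})\big)_{i,j=1}^n,\qquad q_D(\mathbf w):=\tfrac12\mathbf w^\top D\mathbf w .
$$
Diversification return corresponds to $\Phi=\frac12(\sigma^2+\sigma'^2)-\sigma\sigma'\rho$. The non-Euclidean example singled out in [21] is
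$$
\Phi(\sigma,\sigma',\rho)=\sigma\sigma'(1-\rho). \tag{1.1}
$$

Let $\Delta_n:=\{\mathbf w\ge0:\mathbf 1^\top\mathbf w=1\}$, and let $\boldsymbol\mu$ be the vector of expected returns. We consider the pure diversification problem, the frontier problem, and the utility problem:
$$
\max\ q_D(\mathbf w)\quad\text{s.t.}\quad \mathbf w\in\Delta_n, \tag{P}
$$
$$
\max\ q_D(\mathbf w)\quad\text{s.t.}\quad \mathbf w\in\Delta_n,\ \ \boldsymbol\mu^\top\mathbf w=r, \tag{F}
$$
$$
\max\ \boldsymbol\mu^\top\mathbf w+q_D(\mathbf w)\quad\text{s.t.}\quad \mathbf w\in\Delta_n. \tag{U}
$$

The rule $\Phi$ is fixed. The input consists of rational $\boldsymbol\sigma,C,\boldsymbol\mu,r$. We call a problem *polynomial* if a feasible portfolio within $\epsilon$ of the optimal value can be found in time polynomial in the input size and $\log(1/\epsilon)$. We call it *NP-hard* if computing the optimal value within $\epsilon$ is NP-hard, with $\epsilon$ given in binary.

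### 1.2. Main results.

A rule is *Euclidean* if $D_\Phi(V)$ is an EDM for every $V$. It is *Lorentzian* if $D_\Phi(V)$ has at most one positive eigenvalue for every $V$; the name follows [6]. Euclidean rules are Lorentzian. Under (A1)–(A3) we prove the following.

(i) Problem (F) is polynomial for Lorentzian rules and NP-hard for all other rules. Problem (U) is polynomial for Euclidean rules and NP-hard for all other rules (Theorem 5.1).

(ii) Suppose that $D_\Phi(V)$ fails to be an EDM for a single $V$ with equal volatilities. Then (P) is NP-hard, even within an error $\epsilon_0/n$ for some $\epsilon_0>0$ (Theorem 4.1). Consequently, for a rule $g(\sigma)g(\sigma')\varphi(\rho)$, problem (P) is polynomial if
$$
\varphi(\rho)=\sum_{k\ge1}c_k(1-\rho^k),\qquad c_k\ge0,\quad \sum_k c_k<\infty, \tag{1.2}
$$
and NP-hard otherwise. There is a similar dichotomy for functions of the variance of the difference of two returns (Corollary 4.5).

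(iii) For a Lorentzian rule and nonsingular $V$, we can write $D_{ij}=s_is_j\|\mathbf x_i-\mathbf x_j\|^2$. Stand a ball of radius $t/s_i$ on each point $\mathbf x_i$. The optimal value of (P) is the square of the least $t$ at which the balls share a point (Theorem 3.1).

The rule (1.1) is Lorentzian and not Euclidean. Hence (i) and (iii) answer the question of [21] for that example. They also show that the example is typical: unless $\mathrm P=\mathrm{NP}$, rescaling an EDM asset by asset is the only way to leave the Euclidean class and keep (F) polynomial.

The tractable side is assembled from known tools. Quasiconcavity of nonnegative forms with one positive eigenvalue goes back to Martos [16], their rescaling is classical [2, Chap. 4], and our algorithm adapts the copositivity test in [8]. Our main contribution is the converse statements.

Earlier hardness results concern classes of matrices. Problem (P) with arbitrary $D$ contains the maximum clique problem [18]; see [14] for the corresponding connection in the measurement of biodiversity. Quadratic programming is NP-hard with one negative eigenvalue [19], and this was recently shown over the simplex as well [27]. Those reductions are free to design the matrix. Here the rule is prescribed, and a reduction can only choose a covariance matrix. All that is known about the rule is that it fails one inequality on one finite set of assets, and this failure has to be amplified into a hard family of instances. We are not aware of an earlier classification of this kind for RQE.

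Our method is to deform the offending set of assets until the objective has an almost flat direction, and then to encode a combinatorial problem in that direction. Coupling gadgets with two optimal states to encode a maximum cut is familiar from spin systems [26] and valued constraint satisfaction [28]. Simulating a circuit by a quadratic program with rapidly decreasing weights is an idea used in [10].

### 1.3. Organization.

Section 2 collects the background. Section 3 treats the tractable rules. Problem (P) is studied in section 4, and problems (F) and (U) in section 5. Section 6 applies the results to specific rules, and section 7 concludes.

**Notation.** We write $\mathbf 1$ for the vector of ones, $J:=\mathbf 1\mathbf 1^\top$, and $\mathbf e_i$ for the $i$th unit vector. For a scalar function $f$, the matrix $f[C]$ has entries $f(C_{ij})$. The symbols $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $A\succeq0$ for positive semidefinite and $A\succ0$ for positive definite.

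## 2. Background on Euclidean and Lorentzian matrices.

A symmetric matrix $D$ with zero diagonal is an EDM if $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$ for some points $\mathbf x_i$. By [23], this holds if and only if
$$
\mathbf h^\top D\mathbf h\le0\quad\text{whenever }\mathbf 1^\top\mathbf h=0 . \tag{2.1}
$$
Condition (2.1) is equivalent to Rao's requirement that $q_D$ be concave on $\Delta_n$ [21, Lem. 2.3]. The next lemma is essentially due to Schoenberg.

**Lemma 2.1.** *Let $\varphi$ be continuous on $[-1,1]$ with $\varphi(1)=0$. The following are equivalent.*

(i) *$\varphi[C]$ is an EDM for every correlation matrix $C$.*

(ii) *$\varphi(0)J-\varphi[C]\succeq0$ for every correlation matrix $C$.*

(iii) *$\varphi$ has the form (1.2).*

*Proof.* By [25], a continuous $f$ satisfies $f[C]\succeq0$ for all correlation matrices if and only if it is a power series with nonnegative summable coefficients. Taking $f=\varphi(0)-\varphi$ shows that (ii) and (iii) are equivalent. Clearly (ii) implies (i).

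Assume (i), and apply (2.1) to $\varphi[C\oplus I_m]$ and the vector $(\mathbf h,-(\mathbf 1^\top\mathbf h/m)\mathbf 1)$, where $\mathbf h$ is arbitrary. This gives
$$
\mathbf h^\top f[C]\mathbf h+\varphi(0)(\mathbf 1^\top\mathbf h)^2/m\ge0 .
$$
Letting $m\to\infty$ yields (ii). ■

A function of the form (1.2) is analytic on $(-1,1)$. Unless it vanishes identically, its derivative is negative on $(0,1)$.

**Lemma 2.2.** *Let the symmetric matrix $D$ have at most one positive eigenvalue, and let $\mathbf x^\top D\mathbf x>0$. Then $D$ is negative semidefinite on $(D\mathbf x)^\perp$. It is negative definite there if $D$ is nonsingular.*

*Proof.* If $\mathbf y^\top D\mathbf x=0$ and $\mathbf y^\top D\mathbf y>0$, then $D$ is positive definite on a plane, which is impossible. If $\mathbf y^\top D\mathbf x=\mathbf y^\top D\mathbf y=0$, semidefiniteness shows that $D\mathbf y$ is orthogonal to $(D\mathbf x)^\perp$. It is also orthogonal to $\mathbf x$, so $D\mathbf y=0$. ■

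We use four further published results.

- **(R1)** Rational convex quadratic programs can be solved exactly in polynomial time [13].
- **(R2)** A rational quadratic function on a nonempty rational polytope has a minimizer of polynomial bit size [29].
- **(R3)** Let $\mathrm{mc}(G)$ be the size of a maximum cut. For some $\alpha>0$, it is NP-hard to estimate $\mathrm{mc}(G)$ within $\alpha N$ for graphs with $N$ vertices and maximum degree three [1, 3].
- **(R4)** If $\mathcal S=\{\mathbf v\ge0:B\mathbf v=\mathbf b\}$ is nonempty, there is a constant $c$ such that $\mathrm{dist}(\mathbf v,\mathcal S)\le c\|B\mathbf v-\mathbf b\|$ for all $\mathbf v\ge0$ [12].

## 3. The tractable rules.

### 3.1. Geometric characterization.

For a Lorentzian rule, the enclosing sphere of [21] is replaced by a family of balls, one for each asset.

**Theorem 3.1.** *Let $D$ be symmetric and nonnegative, with zero diagonal and no zero row.*

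(i) *$D$ has at most one positive eigenvalue if and only if $D_{ij}=s_is_j\|\mathbf x_i-\mathbf x_j\|^2$ for some numbers $s_i>0$ and points $\mathbf x_i\in\mathbb R^k$.*

(ii) *In that case, let $\mathcal B_i(t)\subset\mathbb R^{k+1}$ be the closed ball with center $(\mathbf x_i,t/s_i)$ and radius $t/s_i$. There is a least $t^*>0$ at which these balls have a common point, and the optimal value of (P) is $(t^*)^2$.*

(iii) *Every KKT point $\mathbf w$ of (P) is optimal. The common point at $t^*$ is unique and equals*
$$
\frac{1}{\mathbf s^\top\mathbf w}\Big(\sum_i s_iw_i\mathbf x_i,\ t^*\Big).
$$
*It lies on the boundary of $\mathcal B_i(t^*)$ whenever $w_i>0$.*

*Proof.* (i) A matrix of the stated form is negative semidefinite on the hyperplane $\mathbf s^\perp$. Conversely, put $\mathbf s:=D\mathbf 1>0$. If $\mathbf 1^\top\mathbf h=0$, then $\mathbf y:=(h_i/s_i)$ is orthogonal to $D\mathbf 1$, so $\mathbf y^\top D\mathbf y\le0$ by Lemma 2.2. Hence $(D_{ij}/(s_is_j))$ is an EDM.

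(ii) and (iii). The points $\mathbf x_i$ are not all equal, so any common point $(\mathbf c,h)$ has $h>0$. For $h>0$, membership in $\mathcal B_i(t)$ means
$$
\beta_i(\mathbf c,h):=s_i\,\frac{\|\mathbf x_i-\mathbf c\|^2+h^2}{2h}\le t .
$$
For $\mathbf w\in\Delta_n$, let $Y:=\mathbf s^\top\mathbf w$ and $\bar{\mathbf x}:=Y^{-1}\sum s_iw_i\mathbf x_i$. Then $q:=q_D(\mathbf w)=Y\sum s_iw_i\|\mathbf x_i-\bar{\mathbf x}\|^2$, and therefore
$$
\sum_i w_i\beta_i(\mathbf c,h)=\frac{q/Y+Y\|\mathbf c-\bar{\mathbf x}\|^2+Yh^2}{2h}\ge\sqrt q . \tag{3.1}
$$
If $q>0$, equality holds only at $(\bar{\mathbf x},\sqrt q/Y)$.

Now let $\mathbf w$ be a KKT point. Thus $(D\mathbf w)_i\le2q$ for all $i$, with equality when $w_i>0$. Since $D$ has no zero row, $q>0$. Direct computation gives
$$
(D\mathbf w)_i=s_i\big(Y\|\mathbf x_i-\bar{\mathbf x}\|^2+q/Y\big)=2\sqrt q\;\beta_i(\bar{\mathbf x},\sqrt q/Y).
$$
So the balls meet at $t=\sqrt q$, and the boundary statement holds. By (3.1), they do not meet earlier, their common point is unique, and no portfolio has larger entropy. ■

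When all $s_i=1$, the common point is $(\mathbf c,t^*)$ and the conditions reduce to $\|\mathbf x_i-\mathbf c\|\le t^*$. We then recover the smallest enclosing ball. In general, the $\mathcal B_i(t)$ are horoballs in the half-space model of hyperbolic space, and the representation in (i) is that of Penner's lambda lengths [20].

### 3.2. Polynomial algorithms.

**Proposition 3.2.** *Problems (P) and (F) are polynomial for Lorentzian rules. Problem (U) is polynomial for Euclidean rules.*

*Proof.* Given $\delta>0$, use (A3) to approximate $D$ within $\delta$ in spectral norm, and subtract $\delta I$. This gives a rational symmetric $\widetilde D$ with $D-2\delta I\preceq\widetilde D\preceq D$. It suffices to optimize with $\widetilde D$. If $D$ is an EDM, the resulting objective of (U) is concave on $\Delta_n$, and (R1) applies.

Let the rule be Lorentzian. Problem (P) is the case $\boldsymbol\mu=0$, $r=0$ of (F). For rational $\tau\ge0$, the matrix $\widetilde D-\tau J\preceq D$ has at most one positive eigenvalue. Symmetric Gaussian elimination writes it as $\lambda\mathbf a\mathbf a^\top-Q$, with rational $\lambda\ge0$, $\mathbf a$, and $Q\succeq0$. By homogeneity, some feasible $\mathbf w$ has $\mathbf w^\top\widetilde D\mathbf w>\tau$ if and only if one of the two convex programs
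$$
\min\ \mathbf y^\top Q\mathbf y\quad\text{s.t.}\quad \mathbf y\ge0,\quad \boldsymbol\mu^\top\mathbf y=r\,\mathbf 1^\top\mathbf y,\quad \mathbf a^\top\mathbf y=\pm1
$$
has value less than $\lambda$. In that case $\mathbf w=\mathbf y/\mathbf 1^\top\mathbf y$ is such a portfolio. Bisection on $\tau$ completes the algorithm. If the test already fails at $\tau=0$, then $0\le q_D\le\delta$ on the feasible set, and any feasible portfolio will do. ■

## 4. The pure diversification problem.

This section shows that, among assets of equal volatility, every failure of concavity leads to intractability.

**Theorem 4.1.** *Let $\Phi$ be a rule such that $D_\Phi(V)$ is not an EDM for some $V$ with equal volatilities. Then there is $\epsilon_0>0$ such that estimating the optimal value of (P) within $\epsilon_0/n$ is NP-hard. This holds for instances with one fixed volatility and nonsingular correlation matrices whose entries belong to a fixed finite set.*

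By continuity, we may take the common volatility $\sigma$ to be rational. Throughout subsections 4.1 and 4.2 we put $\varphi:=\Phi(\sigma,\sigma,\cdot)$. By Lemma 2.1, $\varphi$ is not of the form (1.2).

### 4.1. A set of assets with many optimal portfolios.

We first choose a background correlation $a$ at which the failure persists and dissimilarity can be lowered by a small perturbation.

**Lemma 4.2.** *There is $a\in(0,1)$ such that the function*
$$
K(t):=1-\frac{\varphi(a+(1-a)t)}{\varphi(a)},\qquad -1\le t\le1,
$$
*which satisfies $K(0)=0$ and $K(1)=1$, has the following properties.*

(i) *$K[C]\not\succeq0$ for some correlation matrix $C$.*

(ii) *For every $\delta\in(0,1)$, the set $K([-\delta,\delta])$ contains an interval $[0,\kappa]$ with $\kappa>0$.*

*Proof.* Put $\varphi_a(t):=\varphi(a+(1-a)t)$. Let $\mathcal A$ be the set of $a\in[0,1)$ for which $\varphi_a$ has the form (1.2). By Lemma 2.1(i), $\mathcal A$ is closed in $[0,1)$, and $0\notin\mathcal A$. Let $a^*>0$ be its least element, with $a^*:=1$ if $\mathcal A$ is empty.

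We claim that $\varphi$ is not constant on $[0,a^*]$. If $a^*=1$, this follows from $\varphi(0)>0=\varphi(1)$. If $a^*<1$, constancy would make the analytic function $\varphi_{a^*}$ constant on an interval, and hence on $[-1,1]$. This contradicts $\varphi_{a^*}(0)>0=\varphi_{a^*}(1)$.

Choose $a_1,a_2\in[0,a^*]$ and $y$ with $\varphi(a_1)<y<\varphi(a_2)$. Let $a$ be the point between $a_1$ and $a_2$ that is closest to $a_1$ and has $\varphi(a)=y$. Then $0<a<a^*$, so (i) follows from Lemma 2.1(ii). Also $\varphi<\varphi(a)$ strictly between $a_1$ and $a$. Thus $K$ is positive on one side of zero, and the intermediate value theorem gives (ii). ■

Call a matrix *transitive* if the simultaneous row and column permutations that preserve it act transitively on its indices. If $C$ is transitive, then $K[C]$ has constant row sums. The next lemma uses permutations of a single vector, a device also found in Euclidean Ramsey theory [17].

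**Lemma 4.3.** *There is a nonsingular transitive correlation matrix $C^1$ with $K[C^1]\not\succeq0$.*

*Proof.* Take $C$ of order $k$ and $\mathbf h$ with $\mathbf h^\top K[C]\mathbf h<0$. Let $(X_1,\dots,X_k)$ be centered normal with covariance $C$. Choose a function $f$ with finite range $\Sigma$ for which $\mathbb E(f(X_1)-X_1)^2$ is small.

The law of $(f(X_1),\dots,f(X_k))$ belongs to the polytope of probability distributions on $\Sigma^k$ whose $k$ marginals are equal. This polytope is defined by rational linear constraints, so its rational points are dense in it. A nearby rational point, with common denominator $d$, is the empirical distribution of the rows of a $d\times k$ matrix. The columns $\mathbf z_1,\dots,\mathbf z_k$ of this matrix are permutations of one another. Moreover, $\mathbf z_i^\top\mathbf z_j/\|\mathbf z_1\|^2$ can be made arbitrarily close to $C_{ij}$.

Let $\widehat C$ be the Gram matrix of all distinct coordinate permutations of $\mathbf z_1/\|\mathbf z_1\|$. It is a transitive correlation matrix. Place the coefficient $h_i$ on $\mathbf z_i$, adding coefficients if two columns coincide. By continuity of $K$, this shows that $K[\widehat C]\not\succeq0$. Finally, take $C^1:=(1-\eta)\widehat C+\eta I$ with $\eta>0$ small. ■

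**Lemma 4.4.** *There is a nonsingular correlation matrix $C^\circ$ such that $B:=K[C^\circ]$ is positive semidefinite and singular, and $B\mathbf 1=\beta\mathbf 1$ with $\beta>0$.*

*Proof.* Let $C^1$ have order $k$, and put $C^s:=sC^1+(1-s)I$ for $0\le s\le1$. Then $\lambda_{\min}(C^s)\ge\lambda_{\min}(C^1)$. By Lemma 4.2(ii), we can choose $t$ with $k|t|<\lambda_{\min}(C^1)$ and $0<kK(t)<1$. Define
$$
\widetilde C^s:=\begin{bmatrix}C^s&tJ\\ tJ&C^s\end{bmatrix}\succ0,\qquad\text{so that}\qquad
K[\widetilde C^s]=\begin{bmatrix}K[C^s]&K(t)J\\ K(t)J&K[C^s]\end{bmatrix}.
$$
The second matrix is positive definite at $s=0$ and has a negative eigenvalue at $s=1$. Choose $s$ at which its least eigenvalue is zero, and set $C^\circ:=\widetilde C^s$.

Let $\beta_s$ be the common row sum of $K[C^s]$. The vectors $(\mathbf 1,\pm\mathbf 1)$ are eigenvectors of $B$ with eigenvalues $\beta_s\pm kK(t)$. Both eigenvalues are nonnegative, so $\beta=\beta_s+kK(t)\ge2kK(t)>0$. ■

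### 4.2. Reduction from the maximum cut problem.

For a symmetric matrix $E$, define
$$
M(E):=\sup_{\mathbf v\ge0}\ \big(2\,\mathbf 1^\top\mathbf v-\mathbf v^\top E\mathbf v\big).
$$
Optimizing along rays shows that, whenever $M(E)$ is finite,
$$
\min_{\mathbf w\in\Delta_n}\mathbf w^\top E\mathbf w=1/M(E). \tag{4.1}
$$

*Proof of Theorem 4.1.* **Step 1: one block.** Let $B$ from Lemma 4.4 have order $p$. Put $m:=p/\beta$ and $\mathcal S:=\{\mathbf v\ge0:B\mathbf v=\mathbf 1\}$. Every $\mathbf v\in\mathcal S$ has $\mathbf 1^\top\mathbf v=m$, so $\mathcal S$ is a polytope. It contains the positive vector $\mathbf v^\circ:=\mathbf 1/\beta$. Since $B$ is singular, it contains a segment through $\mathbf v^\circ$.

We have $\|B\mathbf v-\mathbf 1\|^2\le\|B\|(\mathbf v-\mathbf v^\circ)^\top B(\mathbf v-\mathbf v^\circ)$. By (R4), there is therefore $c_0>0$ such that, for all $\mathbf v\ge0$,
$$
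2\,\mathbf 1^\top\mathbf v-\mathbf v^\top B\mathbf v=m-(\mathbf v-\mathbf v^\circ)^\top B(\mathbf v-\mathbf v^\circ)\le m-c_0\,\mathrm{dist}(\mathbf v,\mathcal S)^2 . \tag{4.2}
$$
The left side equals $m$ on $\mathcal S$.

Take a coordinate that is not constant on $\mathcal S$, rescale it, and add a multiple of $\mathbf 1^\top\mathbf v$. This gives a vector $\boldsymbol\ell$ such that $\boldsymbol\ell^\top\mathbf v$ has range exactly $[-1,1]$ on $\mathcal S$. Choose $L$ so that $W:=LJ+\boldsymbol\ell\boldsymbol\ell^\top$ has nonnegative entries.

**Step 2: coupling the blocks.** Let $G$ be a graph of maximum degree three, with $N$ vertices, $e(G)$ edges, and adjacency matrix $A$. We claim that there is $c_1$ with the following property. For all sufficiently small $\kappa>0$, uniformly in $G$, the condition
$$
\|E-I_N\otimes B-\kappa A\otimes W\|\le\kappa^2 \tag{4.3}
$$
implies
$$
\big|M(E)-Nm+2\kappa\,e(G)(Lm^2+1)-4\kappa\,\mathrm{mc}(G)\big|\le c_1\kappa^2N. \tag{4.4}
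$$

For $\bar{\mathbf v}=(\bar{\mathbf v}_1,\dots,\bar{\mathbf v}_N)\in\mathcal S^N$, we have
$$
\bar{\mathbf v}^\top(A\otimes W)\bar{\mathbf v}=2e(G)Lm^2+2\sum_{\text{edges }ij}(\boldsymbol\ell^\top\bar{\mathbf v}_i)(\boldsymbol\ell^\top\bar{\mathbf v}_j).
$$
The sum is affine in each factor, so its minimum is attained with all factors equal to $\pm1$. Hence the minimum of the whole expression is $2e(G)(Lm^2+1)-4\,\mathrm{mc}(G)$. Evaluating the objective at a minimizer, and using $\|\bar{\mathbf v}\|^2\le m^2N$, gives the lower bound on $M(E)$ in (4.4).

For the upper bound, let $\mathbf v\ge0$. Let $\bar{\mathbf v}$ be its nearest point in $\mathcal S^N$, and put $\delta:=\|\mathbf v-\bar{\mathbf v}\|$. By (4.2), (4.3), and $\|A\|\le3$,
$$
\begin{aligned}
2\,\mathbf 1^\top\mathbf v-\mathbf v^\top E\mathbf v\le{}& Nm-\kappa\,\bar{\mathbf v}^\top(A\otimes W)\bar{\mathbf v}-c_0\delta^2\\
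&+3\kappa\|W\|\big(2m\sqrt N\,\delta+\delta^2\big)+2\kappa^2(m^2N+\delta^2).
\end{aligned}
$$
If $3\kappa\|W\|+2\kappa^2\le c_0/2$, the terms involving $\delta$ total at most $18\kappa^2\|W\|^2m^2N/c_0$. This proves (4.4). In particular, $mN/2\le M(E)\le2mN$ for small $\kappa$.

**Step 3: a correlation matrix.** Fix a rational $\kappa$ small enough for Step 2, with $c_1\kappa\le2\alpha$, where $\alpha$ is the constant in (R3). By Lemma 4.2(ii), after decreasing $\kappa$ if necessary, there is a symmetric matrix $Z$ with
$$
K[Z]=\kappa W\qquad\text{and}\qquad 3\|Z\|\le\lambda_{\min}(C^\circ)/2 .
$$
Then $C_G:=I_N\otimes C^\circ+A\otimes Z$ is a correlation matrix with least eigenvalue at least $\lambda_{\min}(C^\circ)/2$. Since $K(0)=0$,
$$
K[C_G]=I_N\otimes B+\kappa A\otimes W .
$$
The correlation matrix $R:=aJ+(1-a)C_G$ satisfies $\varphi[R]=\varphi(a)(J-K[C_G])$. Its entries belong to a finite set that does not depend on $G$. At most $4p$ entries in each row differ from $a$.

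Replace each member of this finite set, other than $1$, by a rational number within $\eta$ of it. Suppose $a$ becomes $a'\in(0,1)$ and $R$ becomes $R'$. Then $R'-a'J$ and $R-aJ$ differ in at most $4p$ entries per row, each by at most $2\eta$. Likewise,
$$
E:=J-\varphi[R']/\varphi(a')
$$
differs from $K[C_G]$ in at most $4p$ entries per row, by amounts that tend to zero with $\eta$. For a small $\eta$ independent of $G$, it follows that $R'\succ0$ and that $E$ satisfies (4.3).

**Step 4: reading off the cut.** The instance with volatility $\sigma$ and correlation matrix $R'$ has $n=pN$ assets and is computable in polynomial time. By (4.1), its optimal value is
$$
\tfrac12\varphi(a')\big(1-1/M(E)\big).
$$
The number $\varphi(a')$ can be evaluated by (A3). Since $M(E)$ is of order $N$, an estimate of the optimal value within $\epsilon_0/n$ determines $M(E)$ within $O(\epsilon_0N)$. By (4.4), it determines $\mathrm{mc}(G)$ within $(\alpha/2+O(\epsilon_0/\kappa))N$. The constants $m$ and $L$ are needed only to a fixed precision, so rational approximations to them can be built into the reduction. For small $\epsilon_0$ the total error is below $\alpha N$, and (R3) completes the proof. ■

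The error $\epsilon_0/n$ cannot be replaced by a positive constant unless $\mathrm P=\mathrm{NP}$. These instances have bounded entries, so the approximation scheme of [4] applies to them.

### 4.3. Two families of rules.

Recall that a continuous $\psi$ on $[0,\infty)$ with $\psi(0)=0$ is a *Bernstein function* if
$$
\psi(x)=bx+\int_{(0,\infty)}(1-e^{-tx})\,\nu(dt)
$$
for some $b\ge0$ and a positive measure $\nu$. By [24], these are exactly the continuous functions that map every EDM entrywise to an EDM.

**Corollary 4.5.** *Let $\Phi$ satisfy (A1)–(A3).*

(i) *Suppose $\Phi=g(\sigma)g(\sigma')\varphi(\rho)$ with $g>0$. Then (P) is polynomial if $\varphi$ has the form (1.2), and NP-hard otherwise.*

(ii) *Suppose $\Phi=\psi(\sigma^2+\sigma'^2-2\sigma\sigma'\rho)$. Then (P) is polynomial if $\psi$ is a Bernstein function, and NP-hard otherwise.*

*In both cases, hardness holds within an error $\epsilon_0/n$.*

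*Proof.* (i) If $\varphi$ has the form (1.2), then $D_\Phi(V)$ is a diagonally rescaled EDM. So the rule is Lorentzian and Proposition 3.2 applies. Otherwise, use Lemma 2.1 and Theorem 4.1.

(ii) The spread variances $V_{ii}+V_{jj}-2V_{ij}$ form an EDM. Hence the rule is Euclidean if $\psi$ is a Bernstein function. Otherwise, there are finitely many points whose squared distances are mapped by $\psi$ to a matrix violating (2.1). After a small perturbation in a higher-dimensional space, these points are affinely independent and so lie on a sphere. Take its center as the origin. The Gram matrix of the points is then a covariance matrix with equal volatilities, and Theorem 4.1 applies. ■

*Remark 4.6.* Some positivity assumption such as (A2) is needed. Take $\varphi(\rho)=\max\{0,-\rho-1/2\}$, which is not of the form (1.2). If $D_{ij}=0$, then $q_D$ is affine along $\mathbf e_i-\mathbf e_j$, so one of the two assets can be dropped without loss. No three assets have all pairwise correlations below $-1/2$. Hence some optimal portfolio holds at most two assets, and (P) can be solved by enumeration.

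## 5. Portfolios with expected returns.

When expected returns enter, we can classify all rules, whatever their dependence on volatility.

**Theorem 5.1.** *Let $\Phi$ satisfy (A1)–(A3).*

(i) *Problem (F) is polynomial if $\Phi$ is Lorentzian, and NP-hard otherwise.*

(ii) *Problem (U) is polynomial if $\Phi$ is Euclidean, and NP-hard otherwise.*

*Hardness holds for nonsingular covariance matrices.*

The polynomial cases are Proposition 3.2. Both problems contain (P), so Theorem 4.1 gives hardness if some $\Phi(\sigma,\sigma,\cdot)$ is not of the form (1.2). For the rest of this section we therefore assume that
$$
\Phi(\sigma,\sigma,\cdot)\ \text{has the form (1.2) for every }\sigma>0. \tag{5.1}
$$

The construction of section 4 is no longer available, because it needs an independent flat direction in each block. Under (5.1), the objective may have only one nonconcave direction, however many assets there are. We show that one is enough.

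### 5.1. A hard quadratic function with one almost flat direction.

The problem PARTITION asks whether given positive integers $\alpha_1,\dots,\alpha_\nu$ admit signs $s_j=\pm1$ with $\sum\alpha_js_j=0$. It is NP-complete [11].

**Lemma 5.2.** *Given an instance of PARTITION, put $m:=6\nu+4$, $N:=m^2+m$, and $\varepsilon:=m^{-3}$. In polynomial time one can construct a rational quadratic function*
$$
F(\mathbf x)=\mathbf x^\top H\mathbf x-2\mathbf b^\top\mathbf x+F(0),\qquad \mathbf x\in\mathbb R^N,
$$
*with $H$ symmetric and with the following properties.*

(i) *All entries of $\mathbf b$ and of $H-H_0$ have absolute value at most $\varepsilon$, where $H_0:=(I_{m^2}-J/m^2)\oplus I_m$.*

(ii) *$F(\mathbf x)\ge0$ for all $\mathbf x\ge0$.*

(iii) *If the instance is solvable, then $F$ has a zero in $[0,\varepsilon]^N$. Otherwise, $F\ge2^{-P}$ on $[0,2]^N$, where $P$ is a fixed polynomial in the size of the instance.*

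*Proof.* We first encode the signs in the digits of one number $y_0\ge0$. Define $z_1:=y_0-3$ and
$$
s_j:=\tfrac12\big(|z_j+1|-|z_j-1|\big)\in[-1,1],\qquad z_{j+1}:=3(z_j-2s_j),\qquad j=1,\dots,\nu .
$$
Consider the output
$$
\Big|\ \big|\textstyle\sum_j\alpha_js_j\big|+\sum_j(1-|s_j|)\ \Big| .
$$
If it vanishes, the $s_j$ are signs that solve the instance. Conversely, given a solution $(s_j)$, put $z_j:=2\sum_{i\ge j}3^{j-i}s_i$. Then $|z_j-2s_j|<1$. So the recursion started at $y_0=z_1+3\in(0,6)$ reproduces these signs and has output zero.

The computation takes $L:=3\nu+2$ absolute values. We list them as
$$
y_i=|\ell_i(y_0,\dots,y_{i-1})|,\qquad i=1,\dots,L,
$$
where $y_L$ is the output. Each $\ell_i$ is affine, with rational coefficients of polynomial bit size. Let the integer $\Lambda\ge1$, also of polynomial bit size, bound their absolute values. For the input built from a solution, all $y_i$ lie in $[0,6]$.

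Set $\delta:=\varepsilon/(6L\Lambda)$. The vector $\mathbf x$ consists of $m^2$ variables $\zeta_l$, followed by the $m=2L$ variables $x_i^+,x_i^-$. Define
$$
t:=\sum_l\zeta_l,\qquad \hat y_0:=\frac t\delta,\qquad \hat y_i:=\frac{x_i^++x_i^-}{\delta^{i+1}},\qquad f_i:=\delta^{i+1}\ell_i(\hat y_0,\dots,\hat y_{i-1}).
$$
Each $f_i$ is affine in $\mathbf x$, with coefficients of absolute value at most $\Lambda\delta$. Let
$$
F:=\sum_l\Big(\zeta_l-\frac t{m^2}\Big)^2+\sum_{i=1}^L\Big[(x_i^+-x_i^--f_i)^2+2x_i^+x_i^-\Big]+\delta(x_L^++x_L^-).
$$
Property (ii) is clear. Since $(x_i^+-x_i^-)^2+2x_i^+x_i^-=(x_i^+)^2+(x_i^-)^2$, the entries of $H-H_0$ and $\mathbf b$ are bounded by $L\Lambda^2\delta^2+2\Lambda\delta+\delta\le\varepsilon$. This proves (i).

For $\mathbf x\ge0$, we have $F(\mathbf x)=0$ exactly when three conditions hold: the $\zeta_l$ are equal, $x_i^\pm=\max\{\pm f_i,0\}$ for all $i$, and $\hat y_L=0$. The second condition forces $\hat y_i=|\ell_i(\hat y_0,\dots,\hat y_{i-1})|$. Hence a zero exists if and only if the instance is solvable, and then there is one with entries at most $6\delta\le\varepsilon$. If there is no zero, (R2) shows that the minimum over $[0,2]^N$ is a positive rational number of polynomial bit size. ■

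### 5.2. An almost critical set of assets.

Consider $k$ assets with nonsingular covariance matrix $V$, and let $D=D_\Phi(V)$. Let $\mathbf w_0=(0,\mathbf u_0)\in\Delta_k$ with $\mathbf u_0>0$, and put $\mathbf g:=D\mathbf w_0$. Define
$$
\mathcal L:=\begin{cases}\{\boldsymbol\xi:\mathbf 1^\top\boldsymbol\xi=0,\ \mathbf g^\top\boldsymbol\xi=0\}&\text{for (F)},\\ \{\boldsymbol\xi:\mathbf 1^\top\boldsymbol\xi=0\}&\text{for (U)},\end{cases}
\qquad
\gamma:=\inf\{-\boldsymbol\xi^\top D\boldsymbol\xi:\boldsymbol\xi\in\mathcal L,\ \xi_1=1\}.
$$
Thus $\gamma$ measures the curvature met when asset 1 is added to the portfolio. Write
$$
C=\begin{bmatrix}1&\mathbf a^\top\\ \mathbf a&C'\end{bmatrix},\qquad \rho_0:=\mathbf a^\top(C')^{-1}\mathbf a\in[0,1),\qquad \varphi:=\Phi(\sigma_1,\sigma_1,\cdot).
$$

**Lemma 5.3.** *Suppose that $\Phi$ is not Lorentzian in case (F), or not Euclidean in case (U). Then there are rational $\boldsymbol\sigma$, $C\succ0$, and $\mathbf w_0$ as above such that $D$ is negative definite on $\mathcal L$ and*
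$$
0<\gamma<\varphi(\rho_0). \tag{5.2}
$$
*In case (F), we also have $g_2\ne g_3$.*

*Proof.* The failure of either property is an open condition, so it occurs for a nonsingular covariance matrix $V^1$. Its order $k$ is at least three. Put $V^s:=(1-s)I+sV^1\succ0$ and $D^s:=D_\Phi(V^s)$. The matrix $D^0$ is a positive multiple of $J-I$. It is negative definite on $\mathbf 1^\perp$ and has $k-1$ negative eigenvalues.

*Case (F).* Let $s^*$ be the first $s$ at which the second largest eigenvalue of $D^s$ vanishes, and write $D^*:=D^{s^*}$. Take a nonzero $\mathbf h$ with $D^*\mathbf h=0$. After relabeling and scaling, $h_1=1$. Since $D^*_{22}=0$, the vector $\boldsymbol\xi^*:=\mathbf h-(\mathbf 1^\top\mathbf h)\mathbf e_2$ satisfies
$$
\xi_1^*=1,\qquad \mathbf 1^\top\boldsymbol\xi^*=0,\qquad \mathbf e_2^\top D^*\boldsymbol\xi^*=0,\qquad (\boldsymbol\xi^*)^\top D^*\boldsymbol\xi^*=0 .
$$
For $s<s^*$, the matrix $D^s$ is nonsingular with exactly one positive eigenvalue. This is an open condition. We can therefore let rational data $(\boldsymbol\sigma,C)$ approach those of $V^{s^*}$ while $D$ keeps this property. At the same time, let rational $\mathbf w_0=(0,\mathbf u_0)$ with $\mathbf u_0>0$ approach $\mathbf e_2$.

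By (A2), $\mathbf w_0^\top D\mathbf w_0>0$. So $D$ is negative definite on $\mathcal L$ by Lemma 2.2, and $\gamma>0$. Moreover, $g_3-g_2\to D^*_{23}>0$ and $\mathbf g^\top\boldsymbol\xi^*\to0$. The vector
$$
\boldsymbol\xi:=\boldsymbol\xi^*-\frac{\mathbf g^\top\boldsymbol\xi^*}{g_3-g_2}(\mathbf e_3-\mathbf e_2)
$$
thus lies in $\mathcal L$, has $\xi_1=1$, and tends to $\boldsymbol\xi^*$. It follows that $\gamma\to0$. On the other hand, $\varphi(\rho_0)$ has a positive limit, because $V^{s^*}$ is nonsingular. Hence (5.2) eventually holds.

*Case (U).* Let $s^*$ be the first $s$ at which $D^s$ is not negative definite on $\mathbf 1^\perp$. After relabeling, there is $\boldsymbol\xi^*\in\mathbf 1^\perp$ with $\xi_1^*=1$ and $(\boldsymbol\xi^*)^\top D^{s^*}\boldsymbol\xi^*=0$. Approach $V^{s^*}$ by rational data for which $D$ is negative definite on $\mathbf 1^\perp$. Again $0<\gamma\to0$, while $\varphi(\rho_0)$ has a positive limit. Any rational $\mathbf w_0$ of the required form will do. ■

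### 5.3. Splitting an asset.

We now replace asset 1 by many correlated copies. Inequality (5.2) leaves enough freedom in their correlations to reproduce the function of Lemma 5.2.

*Proof of Theorem 5.1.* Fix the data of Lemma 5.3. Constants in $O(\cdot)$ depend only on these data and on $\Phi$. Take $F,H,\mathbf b,m,N,\varepsilon$ from Lemma 5.2. We may assume that $m$ exceeds any fixed constant, since smaller instances can be decided directly.

**Step 1: the instance.** Replace asset 1 by $N$ copies. Each copy has volatility $\sigma_1$ and correlation vector $\mathbf a$ with assets $2,\dots,k$. Let $R$ be the correlation matrix among the copies. By the Schur complement, the full correlation matrix is positive definite if and only if
$$
R-\rho_0J\succ0. \tag{5.3}
$$
Give asset $j\ge2$ the expected return $-g_j$, and give copy $i$ the expected return $-g_1+\theta_i$. Put $c:=\mathbf w_0^\top D\mathbf w_0$. In case (F), the target return is $r:=-c$. The matrix $R$ and the vector $\boldsymbol\theta$ are chosen below.

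Write a portfolio as $\mathbf w=(\mathbf v,\mathbf u)$, where $\mathbf v$ holds the weights of the copies. Define
$$
X:=\mathbf 1^\top\mathbf v,\qquad Y:=\boldsymbol\theta^\top\mathbf v,\qquad \boldsymbol\xi:=(X,\mathbf u-\mathbf u_0)\in\mathbb R^k .
$$
The budget constraint is $\mathbf 1^\top\boldsymbol\xi=0$. Since $D_{11}=0$, twice the entropy of $\mathbf w$ is
$$
c+2\mathbf g^\top\boldsymbol\xi+\boldsymbol\xi^\top D\boldsymbol\xi+\mathbf v^\top\varphi[R]\mathbf v . \tag{5.4}
$$
Its expected return is $-c-\mathbf g^\top\boldsymbol\xi+Y$, so the return constraint in (F) reads $\mathbf g^\top\boldsymbol\xi=Y$. In both problems, twice the objective at a feasible portfolio is therefore
$$
c'+2Y+\boldsymbol\xi^\top D\boldsymbol\xi+\mathbf v^\top\varphi[R]\mathbf v,
$$
with $c':=c$ for (F) and $c':=-c$ for (U).

**Step 2: eliminating the other assets.** Fix $\mathbf v$ and ignore the constraint $\mathbf u\ge0$. We maximize $\boldsymbol\xi^\top D\boldsymbol\xi$ subject to $\xi_1=X$, $\mathbf 1^\top\boldsymbol\xi=0$, and, in case (F), $\mathbf g^\top\boldsymbol\xi=Y$. By Lemma 5.3, these constraints are linearly independent and the problem is strictly concave. Its solution is linear in $(X,Y)$, and its value is $-\Gamma(X,Y)$, where
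$$
\Gamma(X,Y)=\gamma X^2+2\gamma_1XY+\gamma_2Y^2
$$
for constants $\gamma_1,\gamma_2$. Both constants are zero in case (U). Thus twice the objective is at most $c'-\Psi(\mathbf v)$, where
$$
\Psi(\mathbf v):=\Gamma(X,Y)-\mathbf v^\top\varphi[R]\mathbf v-2\boldsymbol\theta^\top\mathbf v .
$$
If $\mathbf v\ge0$ and $(X,Y)$ is small, the maximizing $\mathbf u$ is close to $\mathbf u_0>0$. The bound is then attained by a feasible portfolio.

**Step 3: matching coefficients.** We choose $\boldsymbol\theta$, $R$, and scale factors $d_i>0$ so that
$$
\Psi(\mathbf v)=\gamma\big(F(d_1v_1,\dots,d_Nv_N)-F(0)\big)\qquad\text{for all }\mathbf v. \tag{5.5}
$$
The linear terms agree if $\theta_i=\gamma b_id_i$. Since $\varphi(1)=0$, the diagonal terms then agree if
$$
(H_{ii}-\gamma\gamma_2b_i^2)\,d_i^2-2\gamma_1b_id_i-1=0 .
$$
By Lemma 5.2(i), this equation has a unique positive root $d_i=(H_0)_{ii}^{-1/2}+O(\varepsilon)$, which lies in $[1/2,2]$. In particular, $\theta_i=O(\varepsilon)$. The off-diagonal terms agree if
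$$
\varphi(R_{ij})=\gamma+\gamma_1(\theta_i+\theta_j)+\gamma_2\theta_i\theta_j-\gamma d_id_jH_{ij},\qquad i\ne j. \tag{5.6}
$$
The right side equals $\gamma m^2/(m^2-1)+O(\varepsilon)$ when $i,j\le m^2$. It equals $\gamma+O(\varepsilon)$ otherwise.

By (5.1) and (5.2), there is $\rho_1\in(\rho_0,1)$ with $\varphi(\rho_1)=\gamma$ and $\varphi'(\rho_1)<0$. So $\varphi$ has a Lipschitz inverse near $\gamma$, and (5.6) defines $R_{ij}$. Let $\bar\rho=\rho_1+O(m^{-2})$ solve $\varphi(\bar\rho)=\gamma m^2/(m^2-1)$. Then
$$
R=(1-\bar\rho)I+\bar\rho J+E,
$$
where $E$ has zero diagonal. Its entries are $O(m^{-3})$ in the leading block of order $m^2$, and $O(m^{-2})$ in the remaining $O(m^3)$ positions. Consequently $\|E\|_F=O(m^{-1/2})$. For large $m$ we have $\bar\rho>\rho_0$, and hence
$$
R-\rho_0J\succeq\tfrac12(1-\rho_1)I .
$$
This proves (5.3).

**Step 4: the gap.** Put $T:=c'+\gamma F(0)$. By (5.5), twice the objective is at most $T-\gamma F(d_1v_1,\dots,d_Nv_N)$.

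If the PARTITION instance is not solvable, Lemma 5.2(iii) bounds this by $T-\gamma2^{-P}$ on the whole feasible set. If it is solvable, the zero of $F$ gives $\mathbf v\in[0,2\varepsilon]^N$. Then $X$ and $Y$ are $O(1/m)$, and by Step 2 twice the objective attains the value $T$.

**Step 5: rational data.** The constants $c,\mathbf g,\gamma,\gamma_1,\gamma_2$ are rational functions, with nonzero denominators, of finitely many values of $\Phi$ at fixed rational points. They can therefore be evaluated by (A3). The $d_i$ and $\theta_i$ follow from the quadratic formula. The $R_{ij}$ follow by bisection, since $|\varphi'|$ is bounded away from zero near $\rho_1$. Thus $T$ and all the data can be approximated within $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

Round the data to this precision, keeping $R$ symmetric with unit diagonal. For $N\eta$ small, (5.3) is preserved. The objective changes by $O(\eta)$, uniformly on the simplex. This settles case (U).

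In case (F), a portfolio satisfying the rounded constraint has $\mathbf g^\top\boldsymbol\xi=Y+O(\eta)$. By (5.4) and the definition of $\Gamma$, the upper bound in Step 2 changes by $O(\eta)$. Conversely, take a portfolio satisfying the exact constraint with $\mathbf u$ close to $\mathbf u_0$. It can be made to satisfy the rounded constraint by moving $O(\eta)$ of weight between assets 2 and 3, because $g_2\ne g_3$. This applies to the optimal portfolio of Step 4. It also applies to $(0,\mathbf u_0)$, so the rounded problem is always feasible.

Take $\eta$ to be a sufficiently small constant multiple of $2^{-P}/N$. The optimal value of the rounded instance, computed within $\eta$, then decides PARTITION. ■

## 6. Illustration.

We work out two small examples and then summarize several rules.

*Example 6.1.* Apply the rule (1.1) to three uncorrelated assets with volatilities $(1,1,1/5)$. Then $D_{12}=1$ and $D_{13}=D_{23}=1/5$. Since $1>2/\sqrt5$, the square roots violate the triangle inequality, and $D$ is not an EDM. The rule is nevertheless Lorentzian, because we can always take $s_i=\sigma_i$ and $\|\mathbf x_i-\mathbf x_j\|^2=1-\rho_{ij}$.

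Here the $\mathbf x_i$ form an equilateral triangle with unit sides. The first two balls touch at $t=1/2$, above the midpoint of $\mathbf x_1$ and $\mathbf x_2$. At that point $\beta_3=1/5<1/2$, so it is interior to the third ball. By Theorem 3.1, the optimal portfolio is $(1/2,1/2,0)$ and its entropy is $1/4$.

*Example 6.2.* The rule $(\sigma^2+\sigma'^2)(1-\rho)$ gives an EDM whenever the volatilities are equal, but it is not Lorentzian. Take volatilities $(1,1,\delta,\delta)$, with $\rho_{13}=\rho_{24}=1/2$ and all other correlations zero. In the limit $\delta\to0$, the matrix $D$ acts on the invariant subspaces of vectors $(x,x,y,y)$ and $(x,-x,y,-y)$ by
$$
\begin{bmatrix}2&3/2\\3/2&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-2&-1/2\\-1/2&0\end{bmatrix}.
$$
Both matrices have negative determinant. Hence $D$ has two positive eigenvalues for small $\delta$.

Table 1 follows from Proposition 3.2, Corollary 4.5, and Theorem 5.1. Note that $1-|\rho|$ is not analytic at zero. Also, $(1-\rho)^\theta$ with $\theta>0$ has the form (1.2) exactly when $\theta\le1$.

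**Table 1.** *Complexity for several rules. The exponent $\theta$ is rational.*

| Rule $\Phi$ | (P) | (F) | (U) |
|---|---|---|---|
| $\frac12(\sigma^2+\sigma'^2)-\sigma\sigma'\rho$ | polynomial | polynomial | polynomial |
| $1-\rho^2$; $\arccos\rho$; $(1-\rho)^\theta$, $0<\theta\le1$ | polynomial | polynomial | polynomial |
| $\sigma\sigma'(1-\rho)$ | polynomial | polynomial | NP-hard |
| $(\sigma^2+\sigma'^2)(1-\rho)$ | not settled here | NP-hard | NP-hard |
| $1-\lvert\rho\rvert$; $(1-\rho)^\theta$, $\theta>1$ | NP-hard | NP-hard | NP-hard |
| $(\sigma^2+\sigma'^2-2\sigma\sigma'\rho)^\theta$, $\theta>1$ | NP-hard | NP-hard | NP-hard |

The last row shows that diversification return lies on the boundary of tractability. Raising its dissimilarities to any fixed rational power above one makes all three problems NP-hard. Similarly, $1-\rho^2$ and $1-|\rho|$ rank pairs of assets in the same order, yet they fall on opposite sides of the classification.

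## 7. Conclusion.

Under (A1)–(A3), and unless $\mathrm P=\mathrm{NP}$, the complexity of long-only diversification with expected returns is decided by the geometry of the dissimilarities. Rao's concavity requirement is necessary as well as sufficient for the utility problem to be polynomial. The frontier problem is polynomial for a strictly larger class, the Lorentzian rules, and for no others. This class contains the example raised in [21], and its maximum entropy portfolios are described by horoballs. For the pure problem, we obtained the classification for two families of rules, with hardness already at accuracy of order $1/n$.

Two questions remain. We have not classified (P) for rules that are Euclidean at equal volatilities but not Lorentzian, such as the rule of Example 6.2. Also, the reduction in section 5 uses an exponentially small gap. Under (5.1), it therefore does not exclude algorithms for (F) and (U) whose running time is polynomial in $1/\epsilon$.
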